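# ADAPTIVE DRIFT ESTIMATION OF AN INTEGRATED JUMP DIFFUSION: THE ORDER OF THE DISCRETIZATION ERROR FOR SMOOTHNESS $1\le\alpha<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, on a compact interval, the drift $b$ of a stationary jump diffusion $V$ from observations of $X_t=\int_0^tV_s\,ds$ with step $\Delta$ up to time $T$. The coefficients are Lipschitz, the drift is elastic, the noise coefficients are bounded and the Brownian part is non-degenerate. The Lévy process only needs a finite variance. For a drift of Besov smoothness $\alpha\in[1,2)$ near the interval, we prove an oracle inequality for a data-driven estimator, over any nested family of spaces and with constant one in front of the bias. We also prove a matching lower bound when $T$ is large and at most a fixed power of $1/\Delta$. In this range the minimax squared $L^2$-risk is of order
$$T^{-\frac{2\alpha}{2\alpha+1}}+\left(\frac{\Delta}{\log(e+T\Delta^{\alpha+1/2})}\right)^{\alpha},$$
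and it is attained without knowledge of $\alpha$, of the noise coefficients or of the Lévy measure.

**Mathematics Subject Classification.** 62M09, 62G08, 62C20.

**Keywords and phrases:** Integrated jump diffusion, drift estimation, model selection, deconvolution, minimax rate.

## 1. Introduction

Let $(X_t,V_t)_{t\ge0}$ solve
$$dX_t=V_t\,dt,\quad X_0=0,\qquad dV_t=b(V_t)\,dt+\sigma(V_t)\,dW_t+\xi(V_{t-})\,dL_t. \tag{1.1}$$
Here $W$ is a Brownian motion, $L$ is a centered pure jump Lévy process with Lévy measure $\nu$ and finite variance, and $V_0$, $W$, $L$ are independent. We observe $X_{k\Delta}$ for $0\le k\le n$, where $\Delta\le1$ and $T:=n\Delta\ge3$. The goal is to estimate $b$ on a compact interval $K$ when $\sigma$, $\xi$ and $\nu$ are unknown.

Such data arise when a position is recorded instead of a velocity, or when an instrument returns local averages. Parametric inference for integrated diffusions is treated by Gloter [13], Ditlevsen and Sørensen [8] and Gloter and Gobet [14]. Kernel estimators are studied by Nicolau [23] and, with jumps, by Song [26]. Comte *et al.* [4] introduced penalized least squares for integrated diffusions, and Schmisser [25] studied it for directly observed jump diffusions.

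The closest work is that of Funke and Schmisser [12]. For model (1.1), their Theorem 4.4 bounds the empirical risk of a penalized least squares estimator by
$$\inf_m\Big\{\tfrac83\|b-b_m\|_\pi^2+C\frac{D_m}{T}\Big\}+C\Delta+\frac Cn. \tag{1.2}$$
Here $b_m$ is the projection of $b$ on a space of dimension $D_m$, and $\pi$ is the density of the local averages of $V$. Their result requires exponential tails for $\nu$ and two-sided bounds on $\pi$, which are assumed rather than derived. The penalty involves bounds on $\sigma$ and $\xi$. For direct observations of a jump diffusion, the recent oracle inequality of Noguchi and Ogihara [24] also needs exponential tails and has a remainder of order $\Delta$. Dexheimer [7] only needs a third moment, but uses a continuous record.

We keep the assumptions of [12] on the coefficients and on stationarity. We drop the assumption on $\pi$ and all moment conditions on $\nu$ beyond the second. If $b$ has smoothness $\alpha\in[1,2)$ near $K$, Theorem 4.3 gives an estimator with
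$$\mathbb E\|\hat b-b\|^2_{L^2(K)}\le\inf_m\Big\{\|b-b_m\|^2_{L^2(K)}+C\frac{D_m}T\Big\}+C\Big(\frac{\Delta}{\mathcal L_\alpha}\Big)^\alpha,$$
where
$$\mathcal L_\alpha:=\log\big(e+\min(T\Delta^{\alpha+1/2},\Delta^{-1})\big). \tag{1.3}$$
The case $\alpha=1$ covers every Lipschitz drift. Theorem 5.1 shows that the resulting rate, including its logarithm, is optimal when $T$ is large and at most a power of $1/\Delta$. For $\alpha\ge2$ we obtain the remainder $\Delta^{2-\varepsilon}$ for every $\varepsilon>0$, and we do not claim that it is optimal.

The starting point is that the regression used in [4, 12] estimates a blurred version of $b$. The blur has width $\sqrt\Delta$ and depends on the state, but it can be estimated and partly inverted. This recovers details of $b$ at scales finer than a typical increment of $V$.

Several classical ideas enter the construction. Logarithmic rates under Gaussian blur are familiar from errors-in-variables regression [5, 10], and deconvolution with an estimated characteristic function is studied in [18, 22]. We freeze the coefficients over a short time, as in [11], and choose a cutoff by the method of Goldenshluger and Lepski [16]. Our penalty combines the idea of resampling penalties [1] with sample splitting as used in aggregation [21]. In the lower bound we augment the observations by some values of $V$, as in [14].

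## 2. Assumptions

Fix $\Lambda\ge1$.

**A1.**

i) The functions $b$, $\sigma$, $\xi$ are $\Lambda$-Lipschitz, and $|b(0)|\le\Lambda$.

ii) $\Lambda^{-1}\le\sigma\le\Lambda$ and $0\le\xi\le\Lambda$.

iii) The drift is elastic: $xb(x)\le\Lambda-x^2/\Lambda$ for all $x$.

iv) $\int z^2\nu(dz)=1$.

**A2.** The process $V$ is stationary.

**Remark 2.1.** Every model considered in [12] satisfies A1 and A2 for some $\Lambda$. The value 1 in iv) is a normalization.

We fix a smooth function $0\le\chi\le1$, equal to one on $K$ and supported in a compact interval $J$. The norm of $L^2(I)$ is $\|\cdot\|_I$, and $\|\cdot\|:=\|\cdot\|_K$. We set
$$h:=\sqrt\Delta,\qquad \ell:=\log(1/\Delta).$$
Constants $c,C>0$ depend only on $\Lambda$, $K$, $J$, $\chi$ and the smoothness $\alpha$. We write $a\lessapprox a'$ for $a\le C\ell^Ca'$. An event is *negligible* if its probability is $O(\Delta^M)$ for every $M$, uniformly under A1 and A2. Propositions 2.3, 4.1 and 4.2 are stated for $\Delta$ below a constant $\Delta_0$.

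Exponential mixing of jump diffusions goes back to Masuda [20]. We need a uniform version, together with regularity of the invariant density.

**Proposition 2.2.** *Under A1, $V$ has a unique invariant law. Under A2, $\mathbb EV_0^2\le C$ and the $\beta$-mixing coefficient satisfies $\beta_V(t)\le Ce^{-ct}$. The invariant law has a density $\pi_V$ with*
$$\|\pi_V\|_\infty+\|\pi_V'\|_{\mathbb R}\le C,\qquad\inf_J\pi_V\ge c.$$

Following [4, 12], let
$$\bar V_k:=\frac{X_{(k+1)\Delta}-X_{k\Delta}}\Delta,\qquad Y_k:=\frac{\bar V_{k+2}-\bar V_{k+1}}\Delta .$$
Put $\psi(t):=(1-|t-2|)_+$ and $M_t:=V_t-V_0-\int_0^tb(V_s)\,ds$. Let $(\mathscr F_t)$ be the filtration generated by $V_0$, $W$ and $L$. Integration by parts gives $Y_k=B_k+\varepsilon_k$, where
$$B_k:=\int\psi(t)\,b(V_{(k+t)\Delta})\,dt,\qquad\varepsilon_k:=\frac1\Delta\int\psi(s/\Delta-k)\,dM_s. \tag{2.1}$$
Given $\mathscr F_{(k+1)\Delta}$, the variable $\varepsilon_k$ is centered with variance at most $C/\Delta$.

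We use the kernel $Q(t):=\frac32(1-|t|)_+^2$ and set $Q_h:=h^{-1}Q(\cdot/h)$. Its Fourier transform $Q^*(\omega)=6(\omega-\sin\omega)/\omega^3$ is bounded above and below by positive multiples of $(1+\omega^2)^{-1}$. Define
$$p(x):=\mathbb E\,Q_h(\bar V_0-x),\qquad r(x):=\frac{\mathbb E[Q_h(\bar V_0-x)Y_0]}{p(x)}.$$

To describe $r$, we introduce the frozen noise $Z^x:=\sigma(x)W+\xi(x)L$ and its average $\bar Z^x:=\Delta^{-1}\int_0^\Delta Z_s^x\,ds$. Let $\mathsf q$ and $\mathsf t$ have densities $Q$ and $\psi$, independently of each other and of $(W,L)$. Set
$$\eta_x:=\mathsf q+h^{-1}(Z^x_{\mathsf t\Delta}-\bar Z^x),\qquad\mathcal Mg(x):=\mathbb E\,g(x+h\eta_x).$$
Clearly
$$\mathbb E\eta_x=0,\qquad\mathbb E\eta_x^2\le C,\qquad\mathbb E|\eta_x-\eta_y|\le C|x-y|. \tag{2.2}$$

**Proposition 2.3.** *Assume A1 and A2. Then $c\le p\le C$ on $J$. There is a function $N:J\to[1,Ch^{-1/2}]$ with $\|N\|_J\le C$ and the following property. For every $x\in J$ and every measurable functional $F$ of the path on $[0,3\Delta]$ that is 1-Lipschitz for the supremum norm,*
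$$\left|\frac{\mathbb E[Q_h(\bar V_0-x)F(V)]}{p(x)}-\mathbb E\,F(x+h\mathsf q+Z^x-\bar Z^x)\right|\lessapprox\Delta N(x). \tag{2.3}$$
*In particular, $\|r-\mathcal Mb\|_J\lessapprox\Delta$ and $\sup_J|r-b|\le Ch$.*

Thus $r$ is close to a state-dependent convolution of $b$. To compute its multiplier $\mu(x,\omega):=\mathbb Ee^{i\omega\eta_x}$, let
$$\Psi(x,\omega):=\tfrac12\sigma^2(x)\omega^2+\Delta\int\Big(1-e^{i\omega\xi(x)z/h}+\frac{i\omega\xi(x)z}h\Big)\nu(dz),$$
$$\bar\Psi(x,\omega):=\int_0^1\Psi(x,t\omega)\,dt,\qquad\Gamma(z):=\int_0^1e^{-tz}dt,\qquad\phi_1:=e^{-2\bar\Psi},\qquad\phi_2:=e^{-2\bar\Psi-\Psi}.$$
The function $\phi_j(x,\cdot)$ is the characteristic function of $(\bar V_j-\bar V_0)/h$ when $V$ is replaced by $Z^x$.

**Lemma 2.4.** *Under A1, $\mu=Q^*e^{-\bar\Psi}\Gamma(\Psi)^2$. Moreover, with $x$-derivatives taken almost everywhere:*

a) $|1-\mu|+|\partial_x\mu|\le C\min(1,\omega^2)$ *and* $|\partial_\omega\mu|\le C|\omega|$.

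b) $|1/\mu|\le C(1+\omega^2)^3|\phi_1|^{-1/2}$ *and* $|\phi_j|\ge e^{-C\omega^2}$.

c) *The derivatives $\partial_x$, $\partial_\omega$ and $\partial_\omega^2$ of $1/\mu$ are bounded in modulus by $C(1+|\omega|)^C|1/\mu|$.*

## 3. Spaces of approximation

We measure smoothness in the Besov space $B^\alpha_{2,\infty}(\mathbb R)$; see [6]. Write $f^*(\omega):=\int e^{-i\omega x}f(x)\,dx$. We use the equivalent norm
$$\|f\|^2_{B^\alpha_{2,\infty}}:=\|f\|^2_{\mathbb R}+\sup_{t>0}\,t^{2\alpha}\int_{|\omega|>t}|f^*(\omega)|^2d\omega. \tag{3.1}$$

**Definition 3.1.** For $\alpha\ge1$, $\mathcal P_\alpha(\Lambda)$ is the set of models $(b,\sigma,\xi,\nu)$ that satisfy A1, A2 and $\|\chi b\|_{B^\alpha_{2,\infty}}\le\Lambda$.

Since $\chi b$ is Lipschitz with compact support, every model satisfying A1 and A2 belongs to $\mathcal P_1(C\Lambda)$.

**A3.** The spaces $S_1\subset S_2\subset\cdots\subset L^2(K)$ form a finite or infinite sequence with finite dimensions $1\le D_1<D_2<\cdots$.

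We write $\Pi_m$ for the orthogonal projection on $S_m$ and $b_m:=\Pi_mb$. We need no comparison of norms on $S_m$ and no upper bound on $D_m$. For dyadic piecewise polynomials of a fixed degree at least $\lfloor\alpha\rfloor$, one has $\|b-b_m\|\le CD_m^{-\alpha}$ on $\mathcal P_\alpha(\Lambda)$; see [6].

## 4. Estimation of the drift function

**Reduction of the sample.** If $T\Delta<1$, we keep every $\lceil1/(T\Delta)\rceil$-th observation, so that the new step lies in $[1/T,2/T]$. If $T>\Delta^{-3}$, we keep only the observations up to time $\Delta^{-3}$. In the construction and in Propositions 4.1 and 4.2, the symbols $n$, $\Delta$, $T$ refer to the reduced sample. If $\Delta>1/10$ we set $\hat b=0$. Otherwise
$$(2\Delta)^{-1}\le T\le\Delta^{-3}. \tag{4.1}$$

**Four regression estimators.** Let $n':=\lfloor n/4\rfloor-2$ and $I_a:=\{(a-1)(n'+2)+k:0\le k<n'\}$ for $a=1,\dots,4$. For $x\in J$ and $j=1,2$, and with $0/0:=0$, set
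$$\hat p_a(x):=\frac1{n'}\sum_{k\in I_a}Q_h(\bar V_k-x),\qquad\hat r_a(x):=\frac1{n'\hat p_a(x)}\sum_{k\in I_a}Q_h(\bar V_k-x)Y_k,$$
$$\hat\phi_j(x,\omega):=\frac1{n'\hat p_1(x)}\sum_{k\in I_1}Q_h(\bar V_k-x)\,e^{i\omega(\bar V_{k+j}-\bar V_k)/h}.$$
The last three blocks serve to measure the noise in the first one:
$$\hat v:=\max_a\|\hat r_1-\hat r_a\|_J+(Th)^{-1/2},\qquad\hat v_m:=\min\Big\{\hat v,\ \max_a\|\Pi_m(\hat r_1-\hat r_a)\|+\sqrt{D_m/T}\Big\}.$$

**Proposition 4.1.** *Assume A1–A3 and (4.1). There are an event $\Omega_n$ with negligible complement and variables $\Theta_0,\Theta_1\ge0$ with the following properties, where $\mathbb E_n[\,\cdot\,]:=\mathbb E[\,\cdot\,\mathbb 1_{\Omega_n}]$.*

a) *On $\Omega_n$, $|\hat\phi_j-\phi_j|\lessapprox\Delta^{1/4}$ uniformly on $J\times[-\ell,\ell]$.*

b) *On $\Omega_n$, $\|\hat r_1-r\|_J\le\hat v+\Theta_0$, and $\|\Pi_m(\hat r_1-r)\|\le\hat v_m+\Theta_1$ for all $m$.*

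c) $\mathbb E_n\hat v^2\le C/(Th)$, $\ \mathbb E_n\hat v_m^2\le CD_m/T$, $\ \mathbb E_n\Theta_0^2\lessapprox h/T$ *and* $\mathbb E_n\Theta_1^2\le C/T$.

**Correction of the blur.** For a function $a(x,\omega)$, write
$$\operatorname{Op}(a)g(x):=\frac1{2\pi}\int e^{i\omega x}a(x,h\omega)\,g^*(\omega)\,d\omega,$$
so that $\mathcal M=\operatorname{Op}(\mu)$. Cut $K$ into $\lceil\Delta^{-1/4}\rceil$ equal intervals, and let $[x]$ be the left endpoint of the one containing $x$. Put $\lambda:=\Delta^{1/100}$.

Consider an integer $u\in[1,\ell/2]$ such that $|\hat\phi_j([x],\omega)|\ge\lambda$ for $j=1,2$, $x\in K$ and $|\omega|\le2u$. On this range let $l_j(x,\cdot)$ be the continuous logarithm of $\hat\phi_j([x],\cdot)$ that vanishes at zero, and define
$$\hat\mu:=Q^*\,e^{l_1/2}\,\Gamma(l_1-l_2)^2.$$
We call $u$ *admissible* if, in addition, $\hat\mu$ has no zero on this range.

Fix a smooth $\varphi$ with $\mathbb 1_{[-1,1]}\le\varphi\le\mathbb 1_{[-2,2]}$, and let $\varphi_u(\omega):=\varphi(\omega/u)-\varphi(\omega/\lambda)$. For admissible $u$ set
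$$\hat{\mathcal B}_u:=\operatorname{Op}\big(\varphi_u(1/\hat\mu-1)\big),\qquad\hat d_u:=\hat{\mathcal B}_u(\chi\hat r_1),$$
$$\hat a_u:=\|\hat{\mathcal B}_u\|_{\rm op}+\sup_{K\times[-2u,2u]}|1/\hat\mu|,\qquad t_u:=\hat a_u\big(\hat v+\Delta e^{\sqrt\ell}\big).$$
Here $\|\cdot\|_{\rm op}$ is the operator norm from $L^2(\mathbb R)$ to $L^2(K)$. We also declare $u=0$ admissible, with $\hat d_0=0$ and $t_0=0$. Let $\hat u$ minimize
$$\operatorname{crit}(u):=t_u+\max_{u'\ge u}\big(\|\hat d_{u'}-\hat d_u\|-t_{u'}\big)_+,$$
where $u$ and $u'$ run over admissible values. Put $\hat d:=\hat d_{\hat u}$.

**Proposition 4.2.** *Let $1\le\alpha<2$ and assume (4.1). On $\mathcal P_\alpha(\Lambda)$,*
$$\mathbb E_n\|r+\hat d-b\|^2\le C(\Delta/\mathcal L_\alpha)^\alpha+C/T.$$

**Model selection.** On $K$, let $\tilde b:=\hat r_1+\hat d$ and $\hat b_m:=\Pi_m\tilde b$. Set
$$pen(m):=8\hat v_m^2,\qquad\operatorname{Crit}(m):=\|\tilde b-\hat b_m\|^2+pen(m).$$
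Let $\hat m$ be the first index with $\operatorname{Crit}(\hat m)\le\inf_m\operatorname{Crit}(m)+1/T$. Our estimator $\hat b$ is the projection of $\hat b_{\hat m}$ on the ball of radius $1/\Delta$ in $L^2(K)$. It does not depend on $\alpha$ or $\Lambda$.

**Theorem 4.3.** *Let $1\le\alpha<2$ and assume A3. For every model in $\mathcal P_\alpha(\Lambda)$, and every step $\Delta\le1$ and horizon $T\ge3$ of the original sample,*
$$\mathbb E\|\hat b-b\|^2\le\inf_m\Big\{\|b-b_m\|^2+C\frac{D_m}T\Big\}+C\Big(\frac\Delta{\mathcal L_\alpha}\Big)^\alpha,$$
*with $\mathcal L_\alpha$ as in (1.3). In particular, the inequality holds with $\alpha=1$ under A1–A3 alone.*

**Remark 4.4.** The loss in [12] is the empirical norm $\|\cdot\|_n$. Under the additional assumptions of that paper on $\pi$ and on the spaces, its Lemma 6.3 compares $\|\cdot\|_n$ and $\|\cdot\|$ on all $S_m$ outside an event of probability $O(n^{-6})$. Applied to $\hat b-b_m$, it transfers Theorem 4.3 to the empirical norm, with a larger constant in front of the bias.

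## 5. Lower bound and examples

**Theorem 5.1.** *Let $\alpha\ge1$ and $\kappa\ge1$. There are $\Lambda_0,T_0,c>0$, which may also depend on $\kappa$, such that for $\Lambda\ge\Lambda_0$ and $T_0\le T\le\Delta^{-\kappa}$,*
$$\inf_{\check b}\sup_{\mathcal P_\alpha(\Lambda)}\mathbb E\|\check b-b\|^2\ge c\,T^{-\frac{2\alpha}{2\alpha+1}}+c\Big(\frac\Delta{\mathcal L_\alpha}\Big)^\alpha.$$
*The infimum is over all estimators. The bound already holds in the submodel $\sigma=1$, $\xi=0$.*

When $T\le\Delta^{-\kappa}$, the minimum in (1.3) changes $\mathcal L_\alpha$ by at most a constant factor. The two theorems therefore give the following.

**Corollary 5.2.** *Let $1\le\alpha<2$, $\Lambda\ge\Lambda_0$ and $T_0\le T\le\Delta^{-\kappa}$. Then*
$$\inf_{\check b}\sup_{\mathcal P_\alpha(\Lambda)}\mathbb E\|\check b-b\|^2\asymp T^{-\frac{2\alpha}{2\alpha+1}}+\left(\frac\Delta{\log(e+T\Delta^{\alpha+1/2})}\right)^\alpha.$$
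*The estimator $\hat b$ built on dyadic piecewise linear functions attains this rate for every such $\alpha$.*

For example, let $1\le\alpha<2$ and $\Delta=n^{-a}$ with $0<a<2/(2\alpha+3)$. The minimax risk is then of order $(n^a\log n)^{-\alpha}$, while (1.2) is at least of order $n^{-a}$. For $\alpha=3/2$ and $a=1/4$, these orders are $n^{-3/8}(\log n)^{-3/2}$ and $n^{-1/4}$. Theorem 4.3 also covers the Student jumps of Model 3 in [12], which fall outside the theorem of that paper.

## 6. Proofs

We first recall two tools.

**Proposition 6.1.**

a) (Bernstein's inequality [9].) *If a martingale $m$ with $m_0=0$ has jumps bounded by $a$ and $\langle m\rangle_t\le v$, then*
$$\mathbb P\Big(\sup_{s\le t}|m_s|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+2ay/3}\Big).$$

b) (Berbee's lemma [3].) *Any $j$ pieces of the stationary path of $V$, separated by time gaps at least $t$, can be coupled with independent copies outside an event of probability at most $j\beta_V(t)$.*

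We write $\mathbb E_y$ for the expectation given $V_0=y$, and $\mathcal A$ for the generator of $V$.

### 6.1. Proof of Proposition 2.2

*Mixing.* By A1, $\mathcal A(x^2)\le C-2x^2/\Lambda$. We use the reflection coupling [19]. Let $V$ and $V'$ start in $[-R,R]$ and be driven by $(W,L)$ and $(-W,L)$. Put $g(t):=1-e^{-\gamma t}$ for $t\ge0$. This function is concave, and $|t+a|-t-a\le a^2/(2t)$ for $t>0$. Hence, when $|V-V'|=t>0$, the drift of $g(|V-V'|)$ is at most
$$g'(t)\big(\Lambda t+\Lambda^2t/2-2\gamma/\Lambda^2\big).$$
For $\gamma$ large this is at most $-c_R<0$ on $(0,2R+1)$.

The exit time of $|V-V'|$ from this interval therefore has mean at most $1/c_R$. The exit is upward with probability at most $g(2R)/g(2R+1)<1$. So the processes meet before some time $t_R$ with probability bounded below. For $t\ge t_R$, the transition laws from any two points of $[-R,R]$ are thus at total variation distance at most $1-c'_R$.

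Harris' theorem [17, Thm. 1.5] states that this property and the Lyapunov inequality give a unique invariant law, at distance at most $C(1+x^2)e^{-ct}$ from the transition law started at $x$. Its constants depend only on those in the two hypotheses. The moment and mixing bounds follow.

*Upper bound on the density.* Let $g\in C_c^\infty$ and $G'(x)=-\int_x^\infty g$. Taylor's formula gives $\mathcal AG=bG'+\mathcal Sg$, where
$$\mathcal Sg(x):=\tfrac12\sigma^2(x)g(x)+\int k_{\xi(x)}(t)g(x+t)\,dt,\qquad k_a(t):=\int_{zt>0}(a|z|-|t|)_+\,\nu(dz).$$
Stationarity gives $\mathbb E\mathcal AG(V_0)=0$. For $g\ge0$ we obtain $\mathbb Eg(V_0)\le2\Lambda^2\,\mathbb E|b(V_0)|\int g$. Hence $\pi_V$ exists and is bounded.

*Lower bound on the density.* The function $j(t):=2\int(\Lambda|z|-t)_+\nu(dz)$ has integral $\Lambda^2$ on $(0,\infty)$. Choose $B$ such that $1+|b(y)|\le B(1+|y-x|)$ for all $x\in J$ and all $y$. Define a concave function $F$ by $F(0)=0$ and
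$$F'(t):=\exp\Big(-2\Lambda^2\int_0^t\big(j(s)+B(1+s)\big)ds\Big).$$
For $t=|y-x|>0$, concavity gives
$$\mathcal A[F(|\cdot-x|)](y)\le F'(t)\big(|b(y)|+j(t)\big)+\frac{F''(t)}{2\Lambda^2}\le-F'(t).$$
The second derivative of $F(|\cdot-x|)$ also has an atom of mass 2 at $x$. Let $g$ be a smooth probability density on $J$ and $G:=\int g(x)F(|\cdot-x|)\,dx$. Then
$$\mathcal AG(y)\le\Lambda^2g(y)-\int g(x)F'(|y-x|)\,dx.$$
Taking expectations and using $\mathbb EV_0^2\le C$, we get $\int g\pi_V\ge c$. Hence $\pi_V\ge c$ almost everywhere on $J$.

*Regularity.* For $a,a'\in[0,\Lambda]$ we have $|k_a-k_{a'}|\le|a-a'|\bar k$, where $\bar k(t):=\int|z|\mathbb 1_{|t|\le\Lambda|z|}\nu(dz)$ has integral $2\Lambda$. So $\mathcal S$ is bounded on $L^2(\mathbb R)$, and its commutator with the translation by $s$ has norm at most $C|s|$.

The identity $\mathbb E\mathcal AG(V_0)=0$ says that the adjoint $\mathcal S^\top$ maps $\pi_V$ to a primitive of $b\pi_V$, and $\|b\pi_V\|_{\mathbb R}\le C$. Thus $w:=\pi_V(\cdot+s)-\pi_V$ satisfies $\|\mathcal S^\top w\|_{\mathbb R}\le C|s|$. Also, $w$ has the primitive $w_0(x):=\int_x^{x+s}\pi_V$, with $\|w_0\|_{\mathbb R}\le C|s|$.

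Split $\nu$ at a level $\delta$. The contribution of $\{|z|>\delta\}$ to $\mathcal Sw(x)$ is
$$\int_{|z|>\delta}\int_0^{\xi(x)z}\big(w_0(x+t)-w_0(x)\big)\,dt\,\nu(dz),$$
whose $L^2$-norm is at most $C|s|/\delta$.

The remaining kernels $k_a^\delta$ vanish for $|t|>\Lambda\delta$. Their Fourier transforms have real part $\int_{|z|\le\delta}\omega^{-2}(1-\cos az\omega)\,\nu(dz)\ge0$. Take $\vartheta\in C_c^\infty$ with $\int\vartheta^2=1$, and let $\vartheta_y(x):=\delta^{-1/4}\vartheta((x-y)/\sqrt\delta)$. The kernel
$$\int k^\delta_{\xi(y)}(t)\,\vartheta_y(x)\,\vartheta_y(x+t)\,dy$$
defines a nonnegative quadratic form. It differs from $k^\delta_{\xi(x)}(t)$ by at most $C\sqrt\delta\,\bar k(t)$. Therefore
$$C|s|\,\|w\|_{\mathbb R}\ge\langle\mathcal Sw,w\rangle\ge\Big(\frac1{2\Lambda^2}-C\sqrt\delta\Big)\|w\|_{\mathbb R}^2-\frac{C|s|}\delta\|w\|_{\mathbb R}.$$
A small fixed $\delta$ gives $\|w\|_{\mathbb R}\le C|s|$ for all $s$, that is, $\|\pi_V'\|_{\mathbb R}\le C$. From now on we use the continuous version of $\pi_V$. ∎

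### 6.2. Proof of Proposition 2.3

Let $\varrho:=h+\sup_{s\le3\Delta}|M_s|$. Doob's inequality gives $\mathbb E_y\varrho^2\le Ch^2$ for all $y$. Let $S:=\sup_{s\le3\Delta}|V_s-V_0|$. If $x\in J$ and $|\bar V_0-x|\le h$, then $|V_0-x|\le h+S$, and so $S\le C\Delta(1+S)+\varrho$. For small $\Delta$ it follows that
$$|\bar V_0-x|\le h\quad\Longrightarrow\quad\sup_{s\le3\Delta}|V_s-x|\le C\varrho. \tag{6.1}$$

Define $N(x):=1+\sup_{t\ge h}t^{-1}\int_{x-t}^{x+t}|\pi_V'|$. The stated bounds on $N$ follow from the Cauchy–Schwarz and Hardy–Littlewood inequalities. We shall prove that
$$\big|\mathbb E[Q_h(\bar V_0-x)F(V)]-\pi_V(x)\,\mathbb EF(x+h\mathsf q+Z^x-\bar Z^x)\big|\lessapprox h^2N(x) \tag{6.2}$$
whenever $F$ is 1-Lipschitz and has modulus at most $h$ at the constant path $x$.

This suffices. The choice $F\equiv h$ gives $|p-\pi_V|\lessapprox hN$, hence $c\le p\le C$. To get (2.3), subtract a constant from $F$ and divide by $p$, noting that the second expectation in (6.2) is $O(h)$. The last claims follow by taking $\Lambda F(V)=B_0$.

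*Step 1: pathwise bounds.* All suprema are over $[0,3\Delta]$. Let $R_1\ge R_2$ be the two largest absolute jumps of $L$ on this interval, each replaced by $h$ if it is smaller than $h$. Summing over pairs of jumps and using $\int_{|z|>h}|z|\,\nu(dz)\le1/h$, we get
$$\mathbb ER_1^2\le4h^2,\qquad\mathbb E[R_1^2R_2]\le h\,\mathbb ER_1^2+(3\Delta)^2/h\le13h^3. \tag{6.3}$$

By (6.1), $|Q_h(\bar V_0-x)F(V)|\le C\varrho/h$, and this variable is bounded in $L^2$. We may therefore discard negligible events. We may also discard $\{R_1>1/h\}$, whose probability is at most $3h^4$.

The number of jumps larger than $h$ is Poisson with mean at most 3. It is at most $\ell$ outside a negligible event. The compensator of these jumps has total variation at most $3h$.

Let $H$ be predictable with $|H|\le2\Lambda$. For dyadic $a\in[h,4\Lambda]$, apply Proposition 6.1 a) to the integrals of $H\mathbb 1_{|H|\le a}$ against $W$ and against the compensated jumps of size at most $h$. Outside a negligible event, we obtain for all $t\le3\Delta$
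$$\Big|\int_0^tH\,dW\Big|+\Big|\int_0^tH\,dL\Big|\le C\ell^2h\,(h+\sup|H|)+\sum_{s\le t}|H_s|\,|L_s-L_{s-}|\,\mathbb 1_{|L_s-L_{s-}|>h}. \tag{6.4}$$
In particular, $\varrho\lessapprox R_1$ and $\sup|W|+\sup|L|\le\ell^3R_1$. If $R_1>h$, let $\theta$ and $z$ be the time and size of the largest jump, with ties broken at random. Then (6.4) also gives $\sup_{s<\theta}|M_s|\lessapprox R_2$.

Put $\tilde V:=V_0+Z^{V_0}$, and let $\tilde v:=V_0+\bar Z^{V_0}$ be its average over $[0,\Delta]$. Suppose that $\bar V_0$ or $\tilde v$ is within $h$ of $x$. Then $|V_0-x|\lessapprox R_1\le1/h$, so $\Delta|V_0|\lessapprox h$. Gronwall's lemma gives $S\lessapprox R_1$ and $\sup_{s<\theta}|V_s-V_0|\lessapprox R_2$.

Now apply (6.4) to $H=\sigma(V_-)-\sigma(V_0)$ and to $H=\xi(V_-)-\xi(V_0)$. The largest jump contributes at most $CR_1\sup_{s<\theta}|V_s-V_0|$. Each other jump contributes at most $CR_2S$. The drift integral is $\lessapprox\Delta(1+R_1)$. Hence
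$$\sup|V-\tilde V|\lessapprox R_1R_2,\qquad|F(V)|\lessapprox R_1. \tag{6.5}$$

*Step 2: the event $\{\ell^{-4}<R_1\le1/h\}$.* Let $\upsilon:=(1-\theta/\Delta)_+$. By (6.4) and (6.5), the kernel $Q_h(\bar V_0-x)$ vanishes unless
$$|V_0+\upsilon\,\xi(V_0)z-x|\le\varepsilon:=C\ell^CR_1R_2.$$
Given $(V_0,z,R_2)$, the variable $\upsilon$ is either zero or uniform on $[0,1]$. If $|V_0-x|>2\varepsilon$, the displayed event requires $\upsilon>0$ and $\xi(V_0)|z|\ge|V_0-x|/2$. Its conditional probability is then at most $4\varepsilon/|V_0-x|$. Integrating against the bounded density $\pi_V$ gives a probability $\lessapprox R_1R_2$.

This event thus contributes $\lessapprox h^{-1}\mathbb E[R_1^2R_2]\le13h^2$ to the first term of (6.2). The event $\{R_1>\ell^{-4}\}$ contributes $\lessapprox\mathbb E[R_1\mathbb 1_{R_1>\ell^{-4}}]\lessapprox h^2$ to the second term.

*Step 3: the event $\{R_1\le\ell^{-4},\ \sup|W|+\sup|L|\le\ell^3R_1\}$.* This event depends only on $(W,L)$, on which we condition. The Lipschitz map $y\mapsto y+\bar Z^y$ has derivative within $\Lambda\ell^3R_1\le1/2$ of one. So $\tilde v$ has a bounded conditional density. Moreover,
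$$\int\sup_{|t|\le\varepsilon}|Q_h(y+t)-Q_h(y)|\,dy\le C\varepsilon/h.$$
By (6.5), replacing $Q_h(\bar V_0-x)F(V)$ by $Q_h(\tilde v-x)F(\tilde V)$ therefore costs $\lessapprox\mathbb E[R_1^2R_2/h+R_1R_2]\le Ch^2$.

Define $y(q)$ by $y+\bar Z^y=x+hq$. The conditional expectation of the new variable is
$$\int Q(q)\,\pi_V(y(q))\,\frac{y'(q)}h\,F\big(x+hq+Z^{y(q)}-\bar Z^{y(q)}\big)\,dq.$$
In this integral, $|y(q)-x|$, $|y'(q)/h-1|$ and $|F|$ are all $\lessapprox R_1$. Consequently $|\pi_V(y(q))-\pi_V(x)|\lessapprox R_1N(x)$ and $\sup|Z^{y(q)}-Z^x|\lessapprox R_1^2$. Replacing $y(q)$ by $x$ and $y'(q)/h$ by one costs $\lessapprox R_1^2N(x)$. By (6.3), this proves (6.2). ∎

### 6.3. Proof of Lemma 2.4

For $t\ge1$,
$$Z^x_{t\Delta}-\bar Z^x=\int_0^\Delta\frac s\Delta\,dZ_s^x+(Z^x_{t\Delta}-Z^x_\Delta),$$
and the two terms are independent. The variable $\mathsf t-1$ is distributed as a sum of two independent uniform variables on $[0,1]$. This gives the formula for $\mu$.

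By A1, both $\Psi$ and $\bar\Psi$ satisfy
$$\operatorname{Re}\Psi\ge c\omega^2,\qquad|\partial_\omega^j\Psi|\le C|\omega|^{2-j}\quad(j=0,1,2),\qquad|\partial_x\Psi|\le C\omega^2. \tag{6.6}$$
The functions $\Gamma$, $\Gamma'$, $\Gamma''$ are bounded on $\{\operatorname{Re}z\ge-1\}$, and
$$|\Gamma(\Psi)|=\frac{|1-e^{-\Psi}|}{|\Psi|}\ge\frac c{1+\omega^2}.$$
Together with the bounds on $Q^*$, these facts give b), c) and $|\partial_x\mu|\le C\omega^2Q^*(\omega)$. The rest of a) follows from (2.2). ∎

### 6.4. Proof of Proposition 4.1

*Step 1: an occupation bound.* Fix $x\in J$. By (6.1) and Markov's inequality, for every $y$,
$$\mathbb E_y[Q_h(\bar V_0-x)\varrho^i]\le Ch\,(h+|y-x|)^{i-2},\qquad i=0,1,2. \tag{6.7}$$

Let $G(y):=h/(h^2+(y-x)^2)$. Take the second primitive of $G$ that vanishes with its derivative at $x$, and multiply it by a smooth cutoff equal to one on $[x-1,x+1]$ and supported in $[x-2,x+2]$. The resulting function $g$ satisfies $|g|+|bg'|\le C$ and $g''\ge G-C$. Hence $\mathcal Ag\ge cG-C$, and Dynkin's formula gives $\mathbb E_y\int_0^tG(V_s)\,ds\le C(1+t)$ for all $y$.

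Also $G(y)\le1+C\,\mathbb E_yG(V_s)$ for $s\le\Delta$. This is clear if $|y-x|>1$. Otherwise $|V_s-y|\le Ch$ with probability at least $1/2$, and $G$ changes by a bounded factor over such distances. With (6.7) and the Markov property, we obtain
$$\sup_y\,\mathbb E_y\Big[\Delta\sum_{0\le k<q}Q_h(\bar V_k-x)\Big]\le C(1+q\Delta). \tag{6.8}$$

*Step 2: the event $\Omega_n$.* Group the indices into blocks of length $\lceil\ell^2/\Delta\rceil$. The sum of $\Delta Q_h(\bar V_k-x)$ over one block is $\lessapprox1/h$. Its second moment is $\lessapprox1$: expand the square and apply (6.8) twice. The same bounds hold if the summands are multiplied by factors of modulus one.

Apply Proposition 6.1 to the even and to the odd blocks. Outside a negligible event, $\hat p_a(x)$ and $\hat p_1(x)\hat\phi_j(x,\omega)$ differ from their means by
$$\lessapprox T^{-1/2}+(Th)^{-1}\le Ch,$$
where we used (4.1).

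These sums are Lipschitz in $(x,\omega)$ with constant $Ch^{-2}(1+\max_k|\bar V_k|)$. The maximum exceeds $\Delta^{-M}$ with probability at most $Cn\Delta^{2M}$. For each $M$, a grid of polynomial size therefore makes the bounds uniform on $J\times[-\ell,\ell]$. Let $\Omega_n$ be the event on which the uniform bounds hold. Its complement is negligible.

The real and imaginary parts of $e^{i\omega(\bar V_j-\bar V_0)/h}$ are $2|\omega|/h$-Lipschitz functionals of $V$. Now (2.3) and $hN\le C\Delta^{1/4}$ give a).

*Step 3: decomposition of the error.* On $\Omega_n$ we have $\hat r_a=r+\zeta_a+\rho_a$, where
$$\zeta_a(x):=\frac1{n'p(x)}\sum_{k\in I_a}Q_h(\bar V_k-x)\,\varepsilon_k,\qquad\rho_a:=\zeta_a\Big(\frac p{\hat p_a}-1\Big)+\frac1{n'\hat p_a}\sum_{k\in I_a}\Xi_k,$$
and $\Xi_k:=Q_h(\bar V_k-x)(B_k-r(x))$. Terms of $\zeta_a$ whose indices differ by at least two are orthogonal. Hence $\mathbb E\|\zeta_a\|_J^2\le C/(Th)$.

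Let $\mathscr H_a:=\mathscr F_{a(n'+2)\Delta}$, so that $\zeta_a$ is $\mathscr H_a$-measurable. Let $g\in L^2(J)$ be $\mathscr H_{a-1}$-measurable. The same orthogonality, Jensen's inequality and (6.8) give
$$\mathbb E\big[\langle\zeta_a,g\rangle^2\mid\mathscr H_{a-1}\big]\le\frac C{T^2}\int_Jg^2(x)\,\mathbb E\Big[\Delta\sum_{k\in I_a}Q_h(\bar V_k-x)\,\Big|\,\mathscr H_{a-1}\Big]dx\le\frac CT\|g\|_J^2. \tag{6.9}$$

The variables $\Xi_k$ are centered. By (6.1), (6.7) and $|r-b|\le Ch$, we have $\mathbb E\Xi_0^2\le C$, and $H(y):=\mathbb E_y\Xi_0$ satisfies $|H(y)|\le Ch/(h+|y-x|)$. The variables $\Xi_k-H(V_{k\Delta})$ are orthogonal at lags of at least three, so their average has variance at most $C/n'\le C\Delta/T$.

Since $|H|\le C$ and $\mathbb EH^2(V_0)\le Ch$, mixing gives $|\operatorname{Cov}(H(V_0),H(V_t))|\le C\min(h,e^{-ct})$. So the average of the $H(V_{k\Delta})$ has variance at most $Ch\ell/T$. Finally, $|p/\hat p_a-1|\lessapprox h$ on $\Omega_n$. We conclude that
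$$\mathbb E_n\|\rho_a\|_J^2\lessapprox h/T. \tag{6.10}$$

*Step 4: observable bounds on the noise.* For a deterministic orthogonal projection $P$ of $L^2(J)$ and $D>0$, let
$$E(P,D):=\Big(\|P\zeta_1\|_J-\max_a\|P(\zeta_1-\zeta_a)\|_J-\sqrt{D/T}\Big)_+.$$
Put $g:=P\zeta_1/\|P\zeta_1\|_J$. For each $a$,
$$\|P\zeta_1\|_J\le\|P(\zeta_1-\zeta_a)\|_J+|\langle\zeta_a,g\rangle|.$$
Hence $E(P,D)\le\big(\min_{a\ge2}|\langle\zeta_a,g\rangle|-\sqrt{D/T}\big)_+$. Applying (6.9) three times, we get
$$\mathbb E\,E(P,D)^2\le\frac{T^2}{D^2}\,\mathbb E\prod_{a=2}^4\langle\zeta_a,g\rangle^2\le\frac C{TD^2}.$$

Set $\Theta_0:=E(\mathrm{Id},1/h)+3\max_a\|\rho_a\|_J$ and $\Theta_1:=\Theta_0+\sup_mE(\Pi_m,D_m)$. Then b) follows from the triangle inequality. Part c) follows from Step 3, the last display and $\sum_mD_m^{-2}\le2$. ∎

### 6.5. Proof of Proposition 4.2

We use the following elementary bound. Let $I$ be an interval and $x_0\in I$. If $a$ is Lipschitz in $x$ and $|a(x_0,\omega)|+|I|\,|\partial_xa(x,\omega)|\le w(\omega)$ on $I$, then
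$$\|\operatorname{Op}(a)g\|_I\le2\|\operatorname{Op}(w)g\|_{\mathbb R}. \tag{6.11}$$
Indeed, write $a(x,\omega)=a(x_0,\omega)+\int_{x_0}^x\partial_ya(y,\omega)\,dy$, and apply Minkowski's inequality and Plancherel's formula.

*Step 1: the target.* Let $f:=\chi b$ and $d:=f-\mathcal Mf=\operatorname{Op}(1-\mu)f$. For $x$ within distance one of $J$, (2.2) gives
$$(\chi\mathcal Mb-\mathcal Mf)(x)=\mathbb E\big[(\chi(x)-\chi(x+h\eta_x))\,b(x+h\eta_x)\big]=O(\Delta).$$
For the other $x$, Chebyshev's inequality gives $|\mathcal Mf(x)|\le C\Delta/\operatorname{dist}(x,J)^2$. By Proposition 2.3,
$$\|\chi r-\mathcal Mf\|_{\mathbb R}\lessapprox\Delta,\qquad\text{and hence}\qquad\|r+d-b\|\lessapprox\Delta. \tag{6.12}$$

Since $\alpha<2$, (3.1) implies $\int_{|\omega|\le t}\omega^4|f^*|^2\le Ct^{4-2\alpha}$. The function $1-\varphi_u$ vanishes on $\{2\lambda\le|\omega|\le u\}$. Lemma 2.4 a), (6.11) and the above tail bound on $\mathcal Mf$ thus yield
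$$\|d\|_{\mathbb R}\le Ch^\alpha,\qquad\|\operatorname{Op}((1-\varphi_u)(1-\mu))f\|\le Ch^\alpha(u^{-\alpha}+\lambda^{2-\alpha}). \tag{6.13}$$

*Step 2: the estimated operator.* We work on $\Omega_n$. Let $u\in[1,\ell/2]$ satisfy the condition $|\hat\phi_j|\ge\lambda$ of Section 4. By Proposition 4.1 a), $|\phi_j/\hat\phi_j-1|\lessapprox\Delta^{1/4}/\lambda$ at the grid points. The continuous logarithms agree at $\omega=0$, so their difference obeys the same bound. By (6.6) and the bounds on $\Gamma$,
$$|\hat\mu/\mu-1|\lessapprox\Delta^{1/4}/\lambda\qquad\text{on }K\times[-2u,2u]. \tag{6.14}$$
In particular $u$ is admissible. By Lemma 2.4 b), every integer $1\le u\le c\sqrt\ell$ is of this kind.

Let $a_u:=\sup_{K\times[-2u,2u]}|1/\mu|$. Lemma 2.4 b) and (6.6) give $a_u\le Ce^{Cu^2}$ and $a_u\lessapprox\lambda^{-1/2}$. Put $\gamma_u:=\varphi_u(1/\mu-1)$ and $\mathcal B_u:=\operatorname{Op}(\gamma_u)$. By Lemma 2.4, for $x\in K$,
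$$|\gamma_u|+|\partial_x\gamma_u|+|\partial_\omega\gamma_u|+|\partial_\omega^2\gamma_u|\le Cu^Ca_u. \tag{6.15}$$
No negative power of $\lambda$ appears here, because $1/\mu-1$ vanishes to second order at zero.

By (6.11), $\|\mathcal B_u\|_{\rm op}\le Cu^Ca_u$. Next apply (6.11) to $\hat{\mathcal B}_u-\mathcal B_u$ on each of the $\lceil\Delta^{-1/4}\rceil$ intervals, where $\hat\mu$ does not depend on $x$. Summing the squares gives $\|\hat{\mathcal B}_u-\mathcal B_u\|_{\rm op}\lessapprox\Delta^{1/8}\lambda^{-3/2}$. For small $\Delta$ we therefore have
$$\|\hat{\mathcal B}_u-\mathcal B_u\|_{\rm op}\le\Delta^{1/10},\qquad a_u/2\le\hat a_u\le\min(Ce^{Cu^2},\lambda^{-1}). \tag{6.16}$$

*Step 3: the error for a given cutoff.* Since $\gamma_u\mu=\varphi_u(1-\mu)$,
$$\begin{aligned}\hat d_u-d={}&\hat{\mathcal B}_u(\chi\hat r_1-\mathcal Mf)+\big(\mathcal B_u\mathcal Mf-\operatorname{Op}(\gamma_u\mu)f\big)\\&+(\hat{\mathcal B}_u-\mathcal B_u)(f-d)-\operatorname{Op}((1-\varphi_u)(1-\mu))f.\end{aligned}$$
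By Proposition 4.1 b) and (6.12), the first term has norm at most $\hat a_u(\hat v+\Theta_0+C\ell^C\Delta)$.

For the second term, write $\mathcal B_ug(x)=\int k_x(t)g(x+ht)\,dt$, where $\int k_x(t)e^{i\omega t}dt=\gamma_u(x,\omega)$. The second term at $x$ equals
$$\int k_x(t)\,\mathbb E\big[f(x+ht+h\eta_{x+ht})-f(x+ht+h\eta_x)\big]dt.$$
By (2.2), its modulus is at most $C\Delta\int|tk_x(t)|\,dt\le C\Delta\|(1+t^2)k_x\|_{\mathbb R}$. By (6.15) and Plancherel's formula, this is $\lessapprox a_u\Delta$. As $e^{\sqrt\ell}$ dominates every power of $\ell$, the first two terms together have norm at most $t_u+\Theta_0/\lambda$.

Both operators in the third term annihilate the frequencies below $\lambda/h$. By (3.1), (6.13) and (6.16), that term has norm at most $C\Delta^{1/10}(h/\lambda)^\alpha\le C\Delta^{2/25}h^\alpha$. The fourth term is bounded in (6.13). Since $u\le\ell$, we obtain for every admissible $u$, including $u=0$,
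$$\|\hat d_u-d\|\le t_u+e_u,\qquad e_u:=C\Big(\frac h{1+u}\Big)^\alpha+\frac{\Theta_0}\lambda .$$

*Step 4: selection of the cutoff.* The sequence $e_u$ is nonincreasing, so $\operatorname{crit}(u)\le2t_u+2e_u$. If $\hat u\ge u$, then $\|\hat d-d\|\le\operatorname{crit}(\hat u)+e_u$. If $\hat u<u$, then $\|\hat d-\hat d_u\|\le\operatorname{crit}(\hat u)+t_u$. In both cases,
$$\|\hat d-d\|\le4t_u+3e_u.$$

Take $u:=\lfloor\epsilon\sqrt{\mathcal L_\alpha}\rfloor$ with $\epsilon$ small. It is admissible on $\Omega_n$, because $\mathcal L_\alpha\le2\ell$. By Proposition 4.1 c), $\mathbb E_ne_u^2\le C(\Delta/\mathcal L_\alpha)^\alpha+C/T$.

If $u=0$, then $t_u=0$. Otherwise $\mathcal L_\alpha\ge\epsilon^{-2}$, so that $T\Delta^{\alpha+1/2}\ge e^{\mathcal L_\alpha}/2$. Then
$$\mathbb E_nt_u^2\le Ce^{C\epsilon^2\mathcal L_\alpha}\Big(\frac1{Th}+\Delta^2e^{2\sqrt\ell}\Big)\le C\Delta^\alpha e^{C\epsilon^2\mathcal L_\alpha}\Big(e^{-\mathcal L_\alpha}+e^{-(2-\alpha)\mathcal L_\alpha/4}\Big).$$
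For $\epsilon$ small this is at most $C(\Delta/\mathcal L_\alpha)^\alpha$. We conclude with (6.12). ∎

### 6.6. Proof of Theorem 4.3

We first work with the reduced sample and assume $\Delta\le\Delta_0$. Let $w:=\tilde b-b$ and $\Theta:=\Theta_1+\|r+\hat d-b\|$. On $\Omega_n$, Proposition 4.1 b) gives
$$4\|\Pi_mw\|^2\le pen(m)+8\Theta^2\qquad\text{for all }m. \tag{6.17}$$

Fix $m$. If $\hat m\le m$, the definition of $\hat m$ gives $\|\hat b_m-\hat b_{\hat m}\|^2\le pen(m)+1/T$. By Pythagoras' theorem,
$$\|\hat b_{\hat m}-b\|^2\le\|b-b_m\|^2+2pen(m)+2\|\Pi_mw\|^2+2/T.$$

If $\hat m>m$, then
$$pen(\hat m)\le pen(m)+\|\hat b_{\hat m}-\hat b_m\|^2+\frac1T\le pen(m)+2\|b_{\hat m}-b_m\|^2+2\|\Pi_{\hat m}w\|^2+\frac1T.$$
With (6.17) this yields
$$\|\Pi_{\hat m}w\|^2\le\|b_{\hat m}-b_m\|^2+\tfrac12pen(m)+4\Theta^2+\frac1{2T}.$$
We add $\|b-b_{\hat m}\|^2$ to both sides and use Pythagoras' theorem again.

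In both cases,
$$\|\hat b_{\hat m}-b\|^2\le\|b-b_m\|^2+\tfrac52pen(m)+4\Theta^2+2/T.$$
The ball of radius $1/\Delta$ contains $b$, so the final projection does not increase the error. It also makes the contribution of $\Omega_n^c$ at most $C\Delta^{-2}\mathbb P(\Omega_n^c)\le C/T$. By Propositions 4.1 c) and 4.2,
$$\mathbb E\|\hat b-b\|^2\le\|b-b_m\|^2+C\,\frac{\min(D_m,1/h)}T+C\Big(\frac\Delta{\mathcal L_\alpha}\Big)^\alpha. \tag{6.18}$$

It remains to return to the original sample.

- If the step was enlarged, the horizon changed by a bounded factor, and the last term of (6.18) is at most $C/T\le CD_m/T$.
- If the horizon was shortened, the reduced horizon is of order $\Delta^{-3}$. The middle term of (6.18) is then at most $C\Delta^2$, and $\mathcal L_\alpha$ is of order $\ell$ for both samples.
- If the reduced step exceeds $\Delta_0$, the risk is bounded. Either the original step exceeds $\Delta_0$ or $T\le2/\Delta_0$, so the claim holds after enlarging $C$. ∎

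### 6.7. Proof of Theorem 5.1

We take $K=[0,1]$. For another interval only the location of the perturbations, and of the auxiliary intervals in Step 3, changes. Note that $\Delta\le T_0^{-1/\kappa}$ is small.

Let $\sigma=1$, $\xi=0$ and $b(x)=-x+U'(x)$, with $U$ smooth and bounded. The invariant density is proportional to $e^{-x^2+2U(x)}$. Let $\mathbb P^0_x$ be the law for $U=0$, started at $x$. By the formulas of Girsanov and Itô, the likelihood ratio on $[0,t]$ with respect to $\mathbb P_x^0$ is
$$\mathcal E_t=\exp\Big(\int_0^tU'(V_s)\,dW_s-\frac12\int_0^tU'(V_s)^2ds\Big),$$
where
$$\int_0^tU'(V_s)\,dW_s=U(V_t)-U(V_0)-\int_0^t\mathcal A_0U(V_s)\,ds,\qquad\mathcal A_0U:=\tfrac12U''-xU'. \tag{6.19}$$
We call the intervals $[k\Delta,(k+1)\Delta]$ *cells*, and put $\mathscr G_q:=\sigma(\bar V_0,\dots,\bar V_{q-1},V_{q\Delta})$.

**Lemma 6.2.** *Let $\omega>0$ and $s_1,\dots,s_j\in[\Delta,(q-1)\Delta]$. Let $n_i$ be integers with $\sum n_i\ne0$, and let $z_i$ be real numbers with $\sum|z_i|\le\omega/10$. Under $\mathbb P_x^0$ and given $\mathscr G_q$, the variable $\sum_i(n_i\omega+z_i)V_{s_i}$ is Gaussian with variance at least $c\Delta\omega^2$, where $c$ is absolute.*

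*Proof.* Let $H(s):=\sum_{s_i>s}(n_i+z_i/\omega)$. By the Cameron–Martin description of Gaussian conditioning, the variance equals
$$\omega^2\sup_v\frac{\big(\int_0^{q\Delta}H\dot v\big)^2}{\int_0^{q\Delta}(\dot v+v)^2},$$
where $v$ vanishes at $0$ and at $q\Delta$ and has mean zero on each cell. By Poincaré's inequality, the denominator is $\int(\dot v^2+v^2)\le2\int\dot v^2$. The constraints say exactly that $\dot v$ is orthogonal to the continuous functions $l$ that are affine on each cell. So the variance is at least $\frac12\omega^2\min_l\int(H-l)^2$.

The function $H$ stays within $1/10$ of $\mathbb Z$. On the first cell it is constant and within $1/10$ of the nonzero integer $\sum n_i$. On the last cell it is zero. If $|H-l|>1/10$ somewhere inside one of these two cells, then $\int(H-l)^2\ge c\Delta$, since $H-l$ is affine there.

Otherwise $l$ takes a half-integer value in some cell. As $l$ is affine on that cell, it is at distance at least $1/4$ from $\mathbb Z$ on at least a third of it. Again $\int(H-l)^2\ge c\Delta$. ∎

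*Step 1: a family of drifts, and the first term.* Let $\vartheta$ be the Schwartz primitive of the Meyer wavelet. The integer translates of $\vartheta'$ are orthonormal, and $\vartheta^*$ is supported in $\{2\le|z|\le9\}$. For $\omega$ large and a small constant $\epsilon_0$, set $\epsilon:=\epsilon_0\omega^{-\alpha}$ and
$$U_\iota(x):=\frac\epsilon\omega\sum_{\omega/3\le k\le2\omega/3}\iota_k\,\vartheta(\omega x-k),\qquad\iota_k\in\{0,1\}.$$
Then $\|U_\iota^{(j)}\|_\infty\le C_j\epsilon\omega^{j-1}$ and $\|xU_\iota'\|_\infty\le C\epsilon$. So these models belong to $\mathcal P_\alpha(\Lambda_0)$.

By the Varshamov–Gilbert bound and the rapid decay of $\vartheta'$, there are $e^{c\omega}$ indices, including $\iota=0$, whose drifts are at mutual distance at least $c\epsilon$ in $L^2(K)$. By [27, Thm. 2.5], the minimax risk is at least $c\epsilon^2$ if the Kullback–Leibler divergences $\mathrm{KL}_\iota$ from the model $\iota=0$ are at most a tenth of the logarithm of this number. For $\epsilon_0$ small and $\omega$ large, it suffices that
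$$\mathrm{KL}_\iota\le C+C\epsilon_0^2\omega. \tag{6.20}$$

Even for the whole path, $\mathrm{KL}_\iota\le C+CT\epsilon^2$. The choice $\omega=T^{1/(2\alpha+1)}$ gives the lower bound $cT^{-2\alpha/(2\alpha+1)}$. This proves the theorem when $T\Delta^{\alpha+1/2}\le1$.

*Step 2: the range $1\le T\Delta^{\alpha+1/2}\le1/\Delta$.* Let $q:=\lceil T\Delta^{\alpha+1/2}\rceil$ and $t:=q\Delta$. Take $\omega:=u/h$ with $u^2:=C_1\log(e+q)$ and $C_1\ge1$ large. We add the values $V_{jt}$, $j\ge0$, to the data. The Markov property and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}_\iota\le C+\lceil T/t\rceil\,\sup_x\mathbb E_x^0\big(\mathbb E_x^0[\mathcal E_t-1\mid\mathscr G_q]\big)^2.$$

Write $\mathcal E_t-1=\int_0^tU_\iota'(V_s)\,dW_s+\int_0^t(\mathcal E_s-1)U_\iota'(V_s)\,dW_s$. Since $t\le2$ and $\epsilon\le h$, the second integral has second moment at most $C\epsilon^4t^2\le C\epsilon^2\Delta$.

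For the first integral we use (6.19). The function $\mathcal A_0U_\iota$ is bounded by $C\epsilon\omega$ and has spectrum in $\{2\omega\le|z|\le9\omega\}$. Convolution with a Gaussian law of variance $v$ multiplies the supremum norm of such a function by at most $Ce^{-cv\omega^2}$ [2, Lemma 2.4]. We apply Lemma 6.2 with $j=1$ outside the first and last cells, and the trivial bound on these two cells. This gives
$$\Big|\mathbb E_x^0\Big[\int_0^tU_\iota'(V_s)\,dW_s\,\Big|\,\mathscr G_q\Big]\Big|\le C\Big(\frac\epsilon\omega+\Delta\epsilon\omega+q\Delta\epsilon\omega\,e^{-cu^2}\Big)\le C\epsilon hu.$$
Hence
$$\mathrm{KL}_\iota\le C+\frac{CT\epsilon^2u^2}q\le C+\frac{C\epsilon_0^2u^{2-2\alpha}}h,$$
which implies (6.20). The risk is at least $c\omega^{-2\alpha}\ge c(\Delta/\mathcal L_\alpha)^\alpha$.

*Step 3: the range $T\Delta^{\alpha+1/2}>1/\Delta$.* Now $\mathcal L_\alpha\ge\ell$, and the second-order term of Step 2 is no longer small enough. We compare two opposite perturbations, for which all even orders cancel.

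Fix a nonzero $g\in C_c^\infty((0,1))$. Let
$$U(x):=\frac\epsilon\omega\,g(x)\cos\omega x,\qquad\epsilon:=\epsilon_0\omega^{-\alpha},\qquad\omega^2:=C_2\ell/\Delta .$$
Let $\mathbb P^\pm$ correspond to $\pm U$. Both models belong to $\mathcal P_\alpha(\Lambda_0)$, and their drifts are at distance at least $c\epsilon$. By the two-point bound [27, Thm. 2.2], it suffices to show that the total variation distance between the two laws of the data tends to zero with $\Delta$.

We reveal $V$ only when it is likely to be far from the support of $U$. Let $k_0:=0$ and $k_{i+1}:=\min\{k>k_i:\bar V_{k-1}\in[3,4]\}$. The $i$-th *block* is
$$(\bar V_{k_i},\dots,\bar V_{k_{i+1}-1},V_{k_{i+1}\Delta}).$$
By the strong Markov property, its law given the past depends only on $V_{k_i\Delta}$. The data are a function of the first $n\le\Delta^{-\kappa-1}$ blocks.

*Length of a block.* Let $\tau$ be a multiple of $\Delta$, and put $\Phi:=\Delta\sum_{k<\tau/\Delta}\operatorname{dist}(\bar V_k,[3,4]^c)$. Under $\mathbb P_x^0$, a Cameron–Martin shift $w$ of $W$ changes $V$ by the convolution of $\dot w$ with $e^{-s}\mathbb 1_{s\ge0}$. So $\Phi$ is $\sqrt\tau$-Lipschitz for the Cameron–Martin norm. For $x$ in a bounded set and $\tau$ large, $\mathbb E_x^0\Phi\ge c\tau$. Gaussian concentration gives
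$$\mathbb P_x^0(k_1\Delta>\tau)\le\mathbb P_x^0(\Phi=0)\le e^{-c\tau}.$$

Let $\mathcal O$ be the event that $V$ oscillates by more than one on some cell of $[0,\tau]$. Then $\mathbb P_x^0(\mathcal O)\le C(\tau/\Delta)e^{-c/\Delta}$. Also $\mathbb E_x^0(\mathcal E_\tau^\pm)^2\le e^{C\epsilon^2\tau}$. Take $\tau:=\Delta\lceil C_3\ell/\Delta\rceil$ with $C_3$ large. By the Cauchy–Schwarz inequality,
$$\mathbb P_x^\pm\big(\{k_1\Delta>\tau\}\cup\mathcal O\big)\le\Delta^{\kappa+2},\qquad x\in[2,5]. \tag{6.21}$$
Outside this event, the block ends in $[2,5]$.

*Comparison of the laws of a block.* Let $x\in[2,5]$ and $q\le\tau/\Delta$. On $\{k_1=q\}\setminus\mathcal O$, the path avoids the support of $U$ during the first and last cells. By (6.19), $\mathcal E^\pm_{q\Delta}$ then equals
$$\tilde{\mathcal E}^\pm:=\exp\Big(\int_\Delta^{(q-1)\Delta}\big(\mp\mathcal A_0U-\tfrac12U'^2\big)(V_s)\,ds\Big),$$
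where the integral is read as zero if $q\le2$. All these variables are bounded by $Ce^{C\tau}$. So replacing $\mathcal E^\pm_{q\Delta}$ by $\tilde{\mathcal E}^\pm$ on $\{k_1=q\}$ costs less than any power of $\Delta$ in $L^1(\mathbb P_x^0)$.

The integrand has the form $\sum_{|k|\le2}(\pm1)^ke^{ik\omega y}g_k(y)$, evaluated at $y=V_s$. Since $\epsilon\omega\le1$, the functions $g_k$ are supported in $[0,1]$ and each of their derivatives is bounded uniformly in $\omega$. Hence there is a constant $C_4$, independent of $M$, such that for every $M$ and all $\omega$ large enough,
$$\frac1{2\pi}\sum_{|k|\le2}\int|g_k^*(z)|\,\big(1+|z|/\sqrt\omega\big)^Mdz\le C_4.$$

Expand the exponentials in power series and write each $g_k$ as a Fourier integral. In $\tilde{\mathcal E}^+-\tilde{\mathcal E}^-$, only the terms $\exp\big(i\sum_j(n_j\omega+z_j)V_{s_j}\big)$ with $\sum_jn_j$ odd remain. By Lemma 6.2, the conditional expectation of such a term given $\mathscr G_q$ has modulus at most
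$$e^{-c\Delta\omega^2}+\mathbb 1_{\sum|z_j|>\omega/10}\le e^{-cC_2\ell}+\Big(\frac{10}{\sqrt\omega}\Big)^M\prod_j\Big(1+\frac{|z_j|}{\sqrt\omega}\Big)^M.$$
Summing the series, and choosing $C_2$ and $M$ large, we obtain
$$\big|\mathbb E_x^0[\tilde{\mathcal E}^+-\tilde{\mathcal E}^-\mid\mathscr G_q]\big|\le2e^{C_4\tau}\Big(e^{-cC_2\ell}+(10/\sqrt\omega)^M\Big)\le\Delta^{\kappa+4}.$$

The event $\{k_1=q\}$ is $\mathscr G_q$-measurable, and so is the block on this event. We sum over $q\le\tau/\Delta$ and use (6.21). From any $x\in[2,5]$, the blocks under $\mathbb P^+$ and $\mathbb P^-$ can thus be coupled so that they coincide and end in $[2,5]$, except with probability $C\Delta^{\kappa+2}$.

*Conclusion.* The stationary path laws on $[0,\tau]$ under $\mathbb P^\pm$ are within $C(\epsilon/\omega+\epsilon\sqrt\tau)=o(1)$ in total variation of the stationary law for $U=0$. Under the latter, $\{k_1\Delta>\tau\}\cup\mathcal O$ has probability $o(1)$. So the first blocks can be coupled to coincide and end in $[2,5]$ with probability $1-o(1)$.

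Coupling the later blocks one at a time, we bound the total variation distance between the laws of the data by $o(1)+Cn\Delta^{\kappa+2}=o(1)$. The risk is therefore at least $c\epsilon^2\ge c(\Delta/\mathcal L_\alpha)^\alpha$. ∎
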